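# Quasi-NP-Hardness of Approximating Dense Subgraphs and Subspace Clusters Within Almost Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace cluster detection asks for a group of nodes in a multi-attributed network, together with the attributes on which the group stands out. A generic method with a worst-case quality guarantee would have to approximate Densest $k$-Subgraph (DkS). Known inapproximability results for DkS need an average-case hypothesis, the Small Set Expansion hypothesis, or an exponential-type lower bound for NP. Under the usual assumption that NP has no quasi-polynomial algorithms, to our knowledge even an approximation scheme has not been excluded.

We prove that, for every $\varepsilon>0$, DkS cannot be approximated in polynomial time within a factor $2^{(\log n)^{1-\varepsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. The same holds for connected subspace cluster detection with the Fisher and elevated mean scores, even on trees of maximum degree three. The reduction is deterministic and algebraic, and does not use the PCP theorem.

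## 1 Introduction

Chen, Zhou, Alim and Zhao [1] formulate subspace cluster detection as the maximization of a score over a constrained set of nodes and a small set of attributes. They seek one method, covering many scores and constraints, that is both fast and provably accurate. Their algorithm `SG-Pursuit` uses approximate head and tail projections [2], and its analysis requires a restricted strongly concave score. For their Fisher score, which is a quadratic form, that condition makes the empty cluster optimal. It is therefore natural to ask what can be guaranteed without it.

Both tasks studied in [1] lead to DkS, the problem of choosing $k$ nodes that span the most edges. **Dense clusters** contain it as the case without attributes. **Anomalous connected clusters** contain its bipartite form, with nodes on one side and attributes on the other. The best known approximation ratio for DkS is $n^{1/4+\varepsilon}$ [3].

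The existing lower bounds have two limitations. 1) **Special hypotheses.** Constant-factor hardness follows from conjectures on random 3SAT [4], planted clique [5], or small set expansion [6]. Reductions to planted models, such as [7], also start from average-case conjectures. 2) **Very large reductions.** The worst-case results of Khot [8] and Manurangsi [9] use reductions of subexponential size. They give nothing if NP is only assumed to lie outside quasi-polynomial time (QP).

**Table 1: Hardness of approximating DkS.**

| | Assumption | Factor excluded |
|---|---|---|
| Feige [4] | random 3SAT | some constant |
| Alon et al. [5] | planted clique | every constant |
| Raghavendra, Steurer [6] | Small Set Expansion | every constant |
| Khot [8] | $\mathrm{NP}\not\subseteq\bigcap_\varepsilon\mathrm{BPTIME}(2^{n^\varepsilon})$ | some constant |
| Manurangsi [9] | Exponential Time Hypothesis | $n^{1/(\log\log n)^{O(1)}}$ |
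| This paper | $\mathrm{NP}\not\subseteq\bigcap_\varepsilon\mathrm{DTIME}(2^{n^\varepsilon})$ | $n^{1/(\log\log n)^{O(1)}}$ |
| This paper | $\mathrm{NP}\not\subseteq\mathrm{QP}$ | $2^{(\log n)^{1-\varepsilon}}$ |

This paper makes three contributions.

- **A reduction of quasi-polynomial size.** It uses the fact that matrix minors are affine along rank-one lines. It samples those lines along Möbius images of a subfield.
- **Almost polynomial hardness of DkS.** One construction gives both new rows of Table 1.
- **A limit on generic subspace cluster detection.** The hardness persists for connectivity constraints on trees. Good head and tail projections therefore cannot by themselves guarantee a good score.

Section 2 gives the reduction and the main theorems. Section 3 applies them to subspace clusters, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Method

### 2.1 Problem Formulation

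A multi-attributed network is a graph on a node set $\mathbb V$, with an attribute set $\mathbb A$ and a matrix $W\in\mathbb R^{\mathbb V\times\mathbb A}$. The connected subspace cluster problem of [1] is
$$\max_{x\in[0,1]^{\mathbb V},\ y\in[0,1]^{\mathbb A}} f(x,y)\quad\text{s.t.}\quad \mathrm{supp}(x)\text{ is connected},\ \|x\|_0\le k,\ \|y\|_0\le s. \tag{1}$$
We first create a gap for $x^\top Wy$, and add the graph in Section 3.

We reduce from positive 1-in-3 SAT, which is NP-complete [10]. An instance $\varphi$ of length $\ell$ is a list of equations $z_a+z_b+z_c=1$ in Boolean variables. Throughout, $\ell$ is sufficiently large, $p\ge\ell$ is a prime, and
$$r=46,\qquad m=\lceil 2r^2\log_2(\ell+1)\rceil,\qquad L=12m^2,\qquad N=L^3,\qquad q=p^N .$$
Implied constants in the analysis of the reduction are absolute. A quantity is *noticeable* if it is at least $p^{-O(1)}$, and *negligible* if it is at most $q^{-\Omega(1)}$. Since $N\to\infty$, negligible quantities are eventually smaller than noticeable ones.

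### 2.2 A Linear System on Rank-One Lines

Let $X=(X_1,\dots,X_6)$ consist of six $m\times 2m$ matrices, called *blocks*. It has $L$ entries in total.

- A polynomial in $X$ is **tame** if it is a linear combination of products of one minor from each block. The empty minor equals $1$. Every minor of $X_b+\sigma V$ is affine in $\sigma$ when $V$ has rank at most one.
- A polynomial map over $\mathbb F_q$ is **flat** if each block has a basis of rank-one matrices such that, in the resulting $L$ coordinates, the map has degree at most one in each coordinate.

**Lemma 2.1.** *In time $p^{O(1)}$ one can construct a homogeneous linear system $\Sigma$ in $D=O(m^4)$ unknowns, of which $r^2$ form an $r\times r$ matrix $G$. Its coefficients are polynomials in $X$ over $\mathbb F_p$ of degree $O(m)$, given as sums of products of minors. It has the following properties.*

*(a) If $\varphi$ is satisfiable, $\Sigma$ has a solution in tame polynomials over $\mathbb F_p$ with $G=g(X_1)g(X_2)^\top$, where $g$ is a nonzero vector of tame polynomials.*

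*(b) Otherwise, $\det G$ is a nonzero polynomial in every nonzero flat solution over $\mathbb F_q$.*

*Proof.* See Appendix A. ∎

### 2.3 Algorithm Details

Let $\mathcal A=\mathbb F_q^{\otimes 6}$, with tensor products over $\mathbb F_p$. Put $E=\mathcal A^D$, and let $E^*$ be its $\mathbb F_p$-dual. For $X\in\mathbb F_q^L$, evaluate polynomials in $\mathcal A$ by placing the entries of $X_b$ in the $b$-th tensor factor. Let $E_X\subseteq E$ be the solution space of $\Sigma$ at $X$.

The $G$-part of $\alpha\in E$ lies in
$$\mathcal A^{r\times r}=\mathbb F_q^r\otimes(\mathbb F_q^{\otimes5})^r,$$
where the row index is grouped with the first tensor factor. Write $\operatorname{rk}\alpha$ for its rank as a two-fold tensor over $\mathbb F_p$. For an $\mathbb F_p$-linear functional $a$ on $\mathbb F_q^r$, write $a[\alpha]$ for the result of applying $a\otimes\mathrm{id}$ to this tensor. For uniform $a$,
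$$\Pr_a\big(a[\alpha]=0\big)=p^{-\operatorname{rk}\alpha}. \tag{2}$$

**Algorithm 1** (construction of $W$ from $\varphi$ and $p$).

1. An **attribute** is a pair $(X,\xi)\in\mathbb F_q^L\times(E^*)^3$.
2. A **node** $v$ is any choice of the following data:
   - for each block $b$, a matrix $X_b$ and vectors $u_b\in\mathbb F_q^m$, $u_b'\in\mathbb F_q^{2m}$, which define $V_b=u_bu_b'^\top$;
   - for each block $b$, polynomials $\mu_b,\nu_b\in\mathbb F_q[t]$ of degree at most one, where $\mu_b$ has no zero in $\mathbb F_p$;
   - a polynomial $\Xi(t)$ of degree at most $7$ with coefficients in $(E^*)^3$;
   - an $\mathbb F_p$-linear functional $a$ on $\mathbb F_q^r$.
3. For a node $v$ and $t\in\mathbb F_p$, set
$$X_b(t)=X_b+\frac{\nu_b(t)}{\mu_b(t)}V_b,\qquad \mu(t)=\bigotimes_{b=1}^6\mu_b(t),\qquad E_{v,t}=\{\alpha\in E_{X(t)}:a[\mu(t)\alpha]=0\}.$$
4. **Row $v$ of $W$** is the law of the following random attribute $(X(t),\xi)$. Choose $t\in\mathbb F_p$ uniformly. Then choose $\xi$ uniformly subject to $\xi(\alpha)=\Xi(t)\big(\mu(t)\alpha\big)$ in $\mathbb F_p^3$ for all $\alpha\in E_{v,t}$.

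A satisfying assignment will select about a $p^{-3}$ fraction of the attributes. A whole row is supported on them when three polynomials with $14$ coefficients each vanish and $a$ meets two linear conditions. Without a satisfying assignment, the attributes at any $15$ values of $t$ behave almost independently. The difference between $14$ and $15$ creates the gap.

### 2.4 Theoretical Analysis

Put $k=p^{-44}|\mathbb V|$ and $s=2p^{-3}|\mathbb A|$. Both are integers.

**Theorem 2.2.** *Algorithm 1 runs in deterministic time $p^{(\log \ell)^{O(1)}}$.*

*(a) If $\varphi$ is satisfiable, there are $S\subseteq\mathbb V$ and $R\subseteq\mathbb A$ with $|S|=k$, $|R|\le s$ and $1_S^\top W1_R=k$.*

*(b) Otherwise, for all $\Lambda\ge1$, $x\in[0,1]^{\mathbb V}$ and $y\in[0,1]^{\mathbb A}$ with $\|x\|_1\le\Lambda k$ and $\|y\|_1\le\Lambda s$,*
$$x^\top Wy\le 18\,\Lambda\, p^{-1/15}\,k\,\big(\|x\|_1/k\big)^{14/15}.$$

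*Proof.* See Appendix B. ∎

**Theorem 2.3.** *Consider DkS on unweighted $n$-vertex graphs.*

*(a) For every $\varepsilon>0$, a polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation implies $\mathrm{NP}\subseteq\mathrm{QP}$.*

*(b) For some constant $c'$, a polynomial-time $n^{1/(\log\log n)^{c'}}$-approximation implies $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.*

*Proof.* The nonzero entries of $W$ lie in $[1/(p|\mathbb A|),1]$. They therefore fall into $J=O(\log|\mathbb A|)$ classes $(2^{-j-1},2^{-j}]$. For each class $j$, form a bipartite graph with $s$ copies of every node and $k$ copies of every attribute. Join two copies when the corresponding entry is in class $j$. Ask for the densest subgraph on $2ks$ vertices.

If $\varphi$ is satisfiable, some class carries weight at least $k/J$ in $S\times R$. Its graph has optimum at least $2^jk^2s/J$.

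If $\varphi$ is unsatisfiable, take any $2ks$ vertices of the $j$-th graph. Let $x$ and $y$ record the fraction of copies chosen of each node and attribute. Then $\|x\|_1\le2k$ and $\|y\|_1\le2s$, and the number of edges is at most
$$2^{j+1}ks\;x^\top Wy\le144\,p^{-1/15}\,2^jk^2s .$$

So an approximation of ratio $p^{1/16}$, run on all $J$ graphs, decides $\varphi$. Pad the graphs with isolated vertices so that $\log n=\Theta((\log\ell)^c\log p)$ for an absolute constant $c$.

For (a), take $\log p=\Theta((\log\ell)^C)$ with $C$ so large that $(C+c)(1-\varepsilon)<C$. For (b), take $\log p=\Theta(\ell^{\varepsilon})$ and $c'=c+1$. In both cases the assumed ratio is $p^{o(1)}$, and a suitable prime can be found in time $p^{O(1)}$. ∎

**Remark 1** (Connections to existing methods). Near-independence of queries on unsatisfiable instances is Khot's notion of a quasi-random PCP [8]. Forcing low rank through rank-one noise is due to Khot and Saket [11]. Spans of minors are the affine Grassmann codes [12]. The contraction in Appendix A is a form of sum-check [13], and the rank argument there uses flat extension [14]. Lemma B.1 follows Peluse's degree-lowering method [15].

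We also recall two preprints from 2026. Mao uses functions that are affine along a pseudorandom set of directions to build Cayley high-dimensional expanders. Guruswami, Ren and Tang use moment matrices to obtain rank gaps like that of Section A.1. The proofs below do not rely on either preprint.

## 3 Example Applications

Two of the scores proposed in [1] for anomalous connected clusters are the Fisher and elevated mean scores:
$$f_{\rm F}=x^\top Wy-\tfrac12\|x\|_2^2-\tfrac12\|y\|_2^2,\qquad f_{\rm EM}=\frac{x^\top Wy}{\sqrt{\|x\|_1}}-\tfrac12\|x\|_2^2-\tfrac12\|y\|_2^2 .$$

**Theorem 3.1.** *Both parts of Theorem 2.3 hold for Problem (1) with either score, where $n$ is the number of nodes plus attributes. This remains true when $W\ge0$ and the network is a tree of maximum degree three.*

*Proof.* Place the nodes of Algorithm 1 at leaves of a binary tree with $\Lambda=O(\log n)$ levels. Give all other tree nodes zero attribute vectors, and allow clusters of $\Lambda k$ nodes.

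If $\varphi$ is satisfiable, $S$ together with its ancestors is feasible. The leading terms of the two scores are then at least $k$ and $\sqrt{k/\Lambda}$. Otherwise Theorem 2.2(b) bounds them, at every feasible point, by $18\Lambda^2p^{-1/15}k$ and $18\Lambda^2p^{-1/15}\sqrt k$.

Multiply $W$ by $n^3$. The quadratic penalties now reduce the first pair of values by at most half, and cannot increase the second pair. The gap exceeds $p^{1/16}$. Pad with zero attributes and choose $p$ as before. ∎

Exact projection onto connected sets in a tree is a simple dynamic program. The hardness thus comes from choosing nodes and attributes together.

## 4 Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time method approximates dense subgraphs or connected subspace clusters within $2^{(\log n)^{1-\varepsilon}}$ in the worst case. Better guarantees require assumptions on the data or the score. Our reduction has quasi-polynomial size, so it does not establish hardness under $\mathrm P\ne\mathrm{NP}$ alone. Obtaining that, and a fixed polynomial factor, are the natural next problems.

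## Appendix A: Proof of Lemma 2.1

### A.1 A rank gap

Let $\mathbb F$ be $\mathbb F_p$ or $\mathbb F_q$. Let $P_j$ be the space of polynomials of degree at most $j$ in the variables of $\varphi$, modulo the relations $z_i^2=z_i$. Write $z_S=\prod_{i\in S}z_i$.

Consider the linear functionals $\lambda$ on $P_{4r}$ that vanish on $(z_a+z_b+z_c-1)P_{4r-1}$ for every equation of $\varphi$. Let $U$ be the space of their moment matrices
$$M=\big(\lambda(z_Sz_T)\big)_{|S|,|T|\le2r}.$$
It is defined by linear equations over $\mathbb F_p$. Evaluation at a satisfying assignment gives a nonzero matrix of the form $ww^\top$ in $U$.

*Claim. If $U$ contains a nonzero matrix of rank less than $r$, then $\varphi$ is satisfiable.*

Choose $S$ of minimum size $e$ with $\lambda(z_S)\ne0$. Take the rows $T$ and columns $S\setminus T'$, where $T,T'$ range over the $\lfloor e/2\rfloor$-subsets of $S$. By minimality, this submatrix is diagonal with nonzero diagonal. Hence $e\le\binom e{\lfloor e/2\rfloor}<r$.

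Let $\rho_j$ be the rank of the form $\langle f,h\rangle=\lambda(fh)$ on $P_j$. Then $1\le\rho_r\le\dots\le\rho_{2r}<r$, so $\rho_j=\rho_{j+1}$ for some $r\le j<2r$. The quotient $H$ of $P_{j+1}$ by the radical of the form is nonzero, and $P_j$ maps onto it.

Define $T_i[f]=[z_if]$ for $f\in P_j$. This is well defined: if $[f]=0$, then $\langle z_if,h\rangle=\langle f,z_ih\rangle=0$ for all $h\in P_j$. The $T_i$ are self-adjoint, and $\langle T_if,T_{i'}h\rangle=\lambda(z_iz_{i'}fh)$ for $f,h\in P_j$. So they are commuting idempotents. The conditions on $\lambda$ give $T_a+T_b+T_c=\mathrm{id}$ for every equation.

The eigenvalues of a common eigenvector are Boolean and solve $\varphi$ modulo $p$. Since $p>3$, they solve $\varphi$. This proves the claim.

### A.2 Encoding by minors

Since $\binom{2m}m\ge(\ell+1)^{2r^2}$, we can fix a surjection $I\mapsto(I_1,\dots,I_r)$ from the $m$-subsets of $[2m]$ onto the $r$-tuples of row indices of $M$. For $M\in U$, define the array $B_M(i,j,I,J)=M[I_i,J_j]$. Compute a square matrix $\Pi$ over $\mathbb F_p$ whose kernel is $\{B_M:M\in U\}$. Its kernel over $\mathbb F_q$ has the same description.

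Let $[X_b]_I$ be the maximal minor of $X_b$ on columns $I$. An array $B$ is encoded by
$$G_{ij}=\sum_{I,J}B(i,j,I,J)\,[X_1]_I[X_2]_J. \tag{3}$$
Setting $X_1$ and $X_2$ to the coordinate matrices of $I$ and $J$ makes $G$ equal to $B(\cdot,\cdot,I,J)$. So if $B=B_M$ and $M$ has rank at least $r$, then $\det G$ is a nonzero polynomial.

### A.3 Linear equations that force a gradient

Given an unknown $F$ and a block $Y=X_b$, introduce matrices of new unknowns $Q,Q',Q'',Q'''$ with the equations
$$Q'=YQ^\top,\qquad Q''=Q^\top Y,\qquad Q'''=YQ^\top Y-FY. \tag{4}$$

*If $F$ is tame and $Q=\nabla_YF$, all the new unknowns are tame.* It suffices to treat a single minor $F=\det Y_{IJ}$. The entries of $Q$ are cofactors or zero. The nonzero entries of $Q'$ and $Q''$ are determinants obtained by replacing one row or one column of $Y_{IJ}$. Finally,
$$Q'''_{ij}=Y_{iJ}\operatorname{adj}(Y_{IJ})Y_{Ij}-Y_{ij}\det Y_{IJ}=-\det\begin{pmatrix}Y_{IJ}&Y_{Ij}\\Y_{iJ}&Y_{ij}\end{pmatrix}.$$
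Each of these is zero or a minor up to sign.

*In every flat solution of (4), $Q=\nabla_YF$.* Let $V$ be one of the rank-one basis directions of this block. Along $Y+\sigma V$, write $F=F_0+\sigma F_1$ and $Q=Q_0+\sigma Q_1$. The $\sigma^2$ coefficients of the first two equations give $VQ_1^\top=0$ and $Q_1^\top V=0$. The $\sigma^2$ coefficient of the third then gives
$$0=VQ_0^\top V-F_1V=(\langle Q_0,V\rangle-F_1)V.$$
Thus $\langle Q,V\rangle$ is the derivative of $F$ in direction $V$. These directions span the block, which proves the assertion.

We may therefore use gradients of unknowns in $\Sigma$, at a cost of $O(m^2)$ new unknowns each.

### A.4 The system

Start with the unknowns $G_{ij}$ and impose two groups of equations.

**First group.** Require that the gradients of $G_{ij}$ in blocks $3,\dots,6$ vanish, and that $X_b(\nabla_{X_b}G_{ij})^\top=G_{ij}\,\mathrm{Id}_m$ for $b=1,2$.

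A flat solution has degree at most $L<p$. So these equations make $G_{ij}$ independent of blocks $3,\dots,6$. By Euler's identity, the diagonal equations make it linear in each row of $X_1$ and $X_2$. The off-diagonal equations make it alternating in the rows of each of these blocks. Hence $G$ has the form (3). Conversely, every $G$ of the form (3) satisfies these equations.

**Second group.** Introduce the unknowns
$$H_{i'j'}=\sum_{i,j}G_{ij}\sum_{I,J,I',J'}\Pi\big[(i',j',I',J'),(i,j,I,J)\big]\,[X_3]_I[X_4]_J[X_5]_{I'}[X_6]_{J'} .$$
Apply to them successively the operators
$$\sum_{c=1}^{2m}\frac{\partial}{\partial (X_1)_{ac}}\,\frac{\partial}{\partial (X_3)_{ac}},\qquad a=1,\dots,m,$$
and then the corresponding operators for blocks $2$ and $4$. Each intermediate result is a new unknown. Require the final results to be zero. This uses $O(m^2)$ gradients, hence $O(m^4)$ unknowns.

The first $m$ operators together send $[X_1]_I[X_3]_K$ to $m!$ if $I=K$, and to zero otherwise. For $G$ as in (3), the final results are therefore
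$$(m!)^2\sum_{I',J'}(\Pi B)(i',j',I',J')\,[X_5]_{I'}[X_6]_{J'}.$$
Since $m<p$, they vanish exactly when $\Pi B=0$.

For part (a), take $B=B_{ww^\top}$. Then $G=g(X_1)g(X_2)^\top$ with $g\neq0$, and all unknowns are tame by Section A.3.

For part (b), observe that in a flat solution every auxiliary unknown is determined linearly by the polynomials $G_{ij}$. A nonzero flat solution therefore has $G\ne0$, and so $B=B_M$ for some nonzero $M\in U$. By the claim, $M$ has rank at least $r$. By Section A.2, $\det G$ is a nonzero polynomial. ∎

## Appendix B: Proof of Theorem 2.2

The proof uses Lemmas B.1–B.3, which follow it.

**Running time.** We have $\dim_{\mathbb F_p}E=N^6D=(\log\ell)^{O(1)}$. The field $\mathbb F_q$ can be built by exhaustive search, and each entry of $W$ is computed by linear algebra.

**Part (a).** Let $F$ be the solution in Lemma 2.1(a), evaluated in $E$. Put
$$R=\{(X,\xi):\xi(F(X))=0\}.$$
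By the Schwartz–Zippel lemma, $g(X_1)$ and $g(X_2)$ are both nonzero with probability at least $1-2m/q$. In that case $F(X)\ne0$. Hence $|R|/|\mathbb A|\le p^{-3}+2m/q\le 2p^{-3}$.

Fix the block data of a node. The product of $\mu_b(t)$ with a minor of $X_b(t)$ is affine in $t$. So $\Phi(t)=\mu(t)F(X(t))$ is a polynomial of degree at most $6$. The identity $\Xi(t)(\Phi(t))\equiv0$ therefore imposes at most $3\cdot14$ homogeneous linear conditions on $\Xi$.

The $G$-part of $\Phi(t)$ is a pure tensor whose first factor, $\mu_1(t)g(X_1(t))$, is affine in $t$. So two homogeneous linear conditions on $a$ ensure $a[\Phi(t)]\equiv0$.

At least a $p^{-44}$ fraction of the nodes meet all these conditions. For such a node, $F(X(t))\in E_{v,t}$ for all $t$, and every $\xi$ drawn in Step 4 of Algorithm 1 satisfies $\xi(F(X(t)))=0$. Its row is supported in $R$. Take any $k$ such nodes as $S$.

**Part (b).** Suppose that $\varphi$ is unsatisfiable. Fix $y\in[0,1]^{\mathbb A}$ with mean $\bar y$. Let $\theta_t(v)$ be the expectation of $y$ at the random attribute of row $v$, given $t$. We shall prove that for all distinct $t_0,\dots,t_{14}\in\mathbb F_p$,
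$$\mathbb E_v\prod_{i=0}^{14}\theta_{t_i}(v)\le\bar y^{15}+p^{-45}. \tag{5}$$

First we deduce (b). Since $0\le\theta_t\le1$, the sum of $\prod_i\theta_{t_i}$ over tuples with distinct entries is at least $(\sum_t\theta_t-15)_+^{15}$. As $\bar y\le2\Lambda p^{-3}$, inequality (5) gives
$$\mathbb E_v\big((Wy)_v-15/p\big)_+^{15}\le(3\Lambda p^{-3})^{15}.$$
Let $\gamma=\|x\|_1/k\le\Lambda$. By Hölder's inequality and $|\mathbb V|=p^{44}k$,
$$x^\top Wy\le\frac{15\gamma k}{p}+(\gamma k)^{14/15}(p^{44}k)^{1/15}\cdot3\Lambda p^{-3}\le18\Lambda p^{-1/15}k\gamma^{14/15}.$$

It remains to prove (5). Assume that it fails.

*Step 1: Fourier expansion.* Fix a nontrivial additive character $\chi$ of $\mathbb F_p$, and write
$$y(X,\xi)=\sum_{\alpha\in E^3}\hat y_X(\alpha)\chi(\langle\xi,\alpha\rangle).$$
Parseval's identity gives $\sum_\alpha|\hat y_X(\alpha)|^2\le1$. Averaging over $\xi$ gives
$$\theta_t(v)=\sum_{\alpha\in E_{v,t}^3}\hat y_{X(t)}(\alpha)\,\chi(\langle\Xi(t),\mu(t)\alpha\rangle).$$
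Fix the block data and average $\prod_i\theta_{t_i}$ over $\Xi$ and $a$. The result is a sum over the tuples $\alpha_i\in E_{X(t_i)}^3$ that satisfy
$$\sum_{i=0}^{14}t_i^j\,\mu(t_i)\alpha_i=0\qquad(0\le j\le7). \tag{6}$$
Each term is $\prod_i\hat y_{X(t_i)}(\alpha_i)$ multiplied by the probability that $a[\,\cdot\,]$ vanishes on every component of every $\mu(t_i)\alpha_i$.

Each $\mu(t_i)$ is a unit. By the Vandermonde determinant, any seven entries of a solution of (6) determine the others. Single out one index, split the other fourteen into two groups of seven, and apply Cauchy–Schwarz and Parseval. This shows two things about the products $\prod_i\hat y_{X(t_i)}(\alpha_i)$:

- Their absolute values sum to at most $1$.
- Those in which a specified factor has modulus below $p^{-46}$ contribute at most $p^{-46}$ to that sum.

Multiplication by $\mu(t_i)$ preserves $\operatorname{rk}$. So by (2), the terms in which some component has rank at least $r=46$ contribute at most $p^{-46}$.

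*Step 2: the zero term.* The all-zero tuple contributes $\mathbb E\prod_i\hat y_{X(t_i)}(0)$. We claim that this differs negligibly from $\bar y^{15}$.

Fix all blocks but $b$, so that the factors become functions $\psi_i(X_b(t_i))$ with values in $[0,1]$. Up to total variation distance $O(p/q)$, the function $\nu_b(t)/\mu_b(t)$ is distributed as $u+u'/(c+t)$ with $u,u',c$ independent and uniform. By Lemma B.1, we may replace each $\psi_i$, with negligible error, by its average $\bar\psi_i$ over the line $X_b+\mathbb F_qV_b$. Moreover,
$$\mathbb E\,|\bar\psi_i-\mathbb E\psi_i|^2=\sum_{Y\ne0}|\hat\psi_i(Y)|^2\Pr(\langle Y,V_b\rangle=0)\le2/q .$$
So each factor may be replaced by its mean over block $b$. Treating the six blocks in turn proves the claim.

*Step 3: decoding.* Let $\mathcal L(X)$ be the set of $\alpha\in E_X^3$ with $|\hat y_X(\alpha)|\ge p^{-46}$ whose components all have rank less than $r$. Then $|\mathcal L(X)|\le p^{92}$.

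Since (5) fails, Steps 1 and 2 show that the nonzero solutions of (6) with all $\alpha_i\in\mathcal L(X(t_i))$ contribute at least $p^{-45}-17p^{-46}\ge p^{-46}$ on average. Such a solution therefore exists with probability at least $p^{-46}$.

For each $i$ and $X$ independently, choose a random $\alpha_i(X)\in\mathcal L(X)$, or zero if the list is empty. For some fixed outcome, the values $\alpha_i(X(t_i))$ form a nonzero solution of (6) with noticeable probability. Relabel the indices and keep one of the three components. We may then assume that $\alpha_i(X)\in E_X$, and that (6) holds with $\alpha_0(X(t_0))\ne0$ with noticeable probability.

Let $w(t)=\prod_{i=8}^{14}(t-t_i)$. Then (6) implies
$$\sum_{i=0}^7w(t_i)\,\mu(t_i)\,\alpha_i(X(t_i))=0.$$

Consider the ring homomorphisms $\pi:\mathcal A\to\mathbb F_q$ given by $\pi(\bigotimes_bc_b)=\prod_b\tau_b(c_b)$, where the $\tau_b$ are automorphisms of $\mathbb F_q$. There are $N^6\le p$ of them. Their common kernel is zero, because the automorphisms span, over $\mathbb F_q$, all $\mathbb F_p$-linear maps of $\mathbb F_q$. So for one $\pi$ we retain noticeable probability after also requiring $\pi(\alpha_0(X(t_0)))\ne0$.

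Define $\phi_i:\mathbb F_q^L\to\mathbb F_q^D$ by $\phi_i(\tau_1X_1,\dots,\tau_6X_6)=w(t_i)\pi(\alpha_i(X))$. Applying $\tau_b$ to the data of block $b$ preserves its distribution and fixes each $t_i$. Also, $\pi$ sends pure two-fold tensors to matrices of rank at most one. We obtain two properties.

(i) For every $X$, the vector $\phi_0(X)$ solves $\Sigma$ at $X$ over $\mathbb F_q$, and its $G$-part is singular.

(ii) With noticeable probability $\epsilon$, we have $\phi_0(X(t_0))\ne0$ and
$$\sum_{i=0}^7\Big(\prod_{b=1}^6\mu_b(t_i)\Big)\phi_i(X(t_i))=0. \tag{7}$$

From now on the $\mu_b$ are uniform without restriction, and (7) counts as false if some $\mu_b(t_i)$ with $i\le7$ is zero. Property (ii) persists.

*Step 4: rich lines.* Let $V$ be a direction in one block. Call $(X,V)$ *rich* if $\sigma\mapsto\phi_0(X+\sigma V)$ agrees with a single affine function at $\eta q$ or more values of $\sigma$, including $\sigma=0$. Here $\eta$ is the noticeable quantity that Lemma B.2 provides for probability $\epsilon/12$.

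Fix all $X_b,V_b$ and one block $b$. The probability that (7) holds while $(X(t_0),V_b)$ is not rich is less than $\epsilon/12$. Otherwise Lemma B.2, applied to the set of non-rich points, would give $\eta q$ of them on one line in direction $V_b$, with $\phi_0$ affine on them. They would then be rich.

Summing over $b$ and using (ii), we find that with probability at least $\epsilon/2$, we have $\phi_0(X(t_0))\ne0$ and all six pairs $(X(t_0),V_b)$ are rich. The point $X(t_0)$ is uniform and independent of the directions.

*Step 5: a global solution.* Draw a uniform $X$ and $2m^2$ independent copies of $(V_1,\dots,V_6)$. By Jensen's inequality, with probability at least $(\epsilon/2)^{2m^2}$, we have $\phi_0(X)\neq0$ and $X$ is rich in all $L$ directions.

A random $V_b$ lies in a given proper subspace with probability at most $2/q$. So the directions form a basis except with probability $2L/q$. Hence we can fix a basis for which the points $X$ above have density $p^{-O(L)}$.

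On any line, at most $2/\eta$ affine functions agree with $\phi_0$ at $\eta q$ or more points, because two distinct affine functions agree at most once. On each line in a basis direction, choose one such function independently at random, if any exists. Keep a point $X$ from the previous paragraph if all $L$ functions chosen through it agree with $\phi_0$ at $X$. Each point survives with probability at least $(\eta/2)^L$.

We obtain a set $A$ of density $p^{-O(L)}$ such that $\phi_0\ne0$ on $A$, and $\phi_0$ is affine on the intersection of $A$ with each line in a basis direction. Since $q=p^{L^3}$, Lemma B.3 applies. It gives a flat map $F$ that agrees with $\phi_0$ on a subset of $A$ of density $p^{-O(L^2)}$. In particular, $F\ne0$.

By (i), the equations of $\Sigma$ and the equation $\det G=0$ hold for $F$ on this subset. They have degree $O(L)$, and the density is far larger than $L/q$. By Schwartz–Zippel they hold identically. This contradicts Lemma 2.1(b) and proves (5). ∎

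**Lemma B.1** (Equidistribution). *Let $t_1,\dots,t_{15}\in\mathbb F_q$ be distinct, and let $\psi_i:\mathbb F_q\to\mathbb C$ satisfy $|\psi_i|\le1$. Let $u,u'\in\mathbb F_q$ and $c\in\mathbb F_q\setminus\{-t_1,\dots,-t_{15}\}$ be independent and uniform. Then*
$$T(\psi_1,\dots,\psi_{15}):=\mathbb E\prod_i\psi_i\Big(u+\frac{u'}{c+t_i}\Big)=\prod_i\mathbb E\psi_i+O(q^{-\Omega(1)}).$$

*Proof.* Put $\rho_i=1/(c+t_i)$. Write $\Delta_hF(x)=F(x)\overline{F(x+h)}$, iterated when $h$ is a tuple. The Gowers norms are given by $\|F\|_{U^j}^{2^j}=\mathbb E_{x,h_1,\dots,h_j}\Delta_hF(x)$. We use two standard consequences of Cauchy–Schwarz [16].

- The generalized von Neumann inequality, applied for each $c$, gives $|T|\le\|\psi_i\|_{U^{14}}$ for every $i$.
- The box inequality states that if $|b_l|\le1$ and $b_l$ does not depend on $h_l$, then
$$\Big|\mathbb E_h\,K(h)\prod_{l=1}^jb_l(h)\Big|^{2^j}\le\mathbb E_{h^0,h^1}\prod_{\omega\in\{0,1\}^j}\mathcal C^{|\omega|}K(h^\omega).$$
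Here $h^\omega=(h_1^{\omega_1},\dots,h_j^{\omega_j})$ and $\mathcal C$ is complex conjugation.

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. We prove the lemma, by induction on $d$, in the case that $\psi_i$ is an additive character for all $i>d$.

For $d=0$, write $\psi_i(x)=\chi(\theta_ix)$. The average over $u'$ vanishes unless $\sum_i\theta_i\rho_i=0$. If some $\theta_i\ne0$, this holds for at most $14$ values of $c$.

Let $d\ge1$. Split each $\psi_i$ with $i\ne d$ into its mean and a mean-zero part. It suffices to show that $T$ is negligible when one of these functions has mean zero. Suppose instead that $|T|=\delta\ge q^{-\kappa}$ for a sufficiently small constant $\kappa$. Call a quantity *large* if it is $\Omega(\delta^{O(1)})$. Put
$$F_{u',c}(x)=\prod_{i\ne d}\psi_i\big(x+u'(\rho_i-\rho_d)\big),\qquad F=\mathbb E_{u',c}F_{u',c}.$$
Then $T=\mathbb E\,\psi_dF$, so $\mathbb E|F|^2\ge\delta^2$. The left side is $T$ with $\psi_d$ replaced by $\bar F$. Hence $\|F\|_{U^{14}}$ is large.

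We claim that if $j\ge1$ and $\|F\|_{U^{j+2}}$ is large, then so is $\|F\|_{U^{j+1}}$. For a function $K$ bounded by one, $\|K\|_{U^2}^4\le\max|\hat K|^2$. So there are a set $H\subseteq\mathbb F_q^j$ of large density and frequencies $\theta(h)$ such that $|\mathbb E_x\Delta_hF(x)\chi(\theta(h)x)|$ is large for all $h\in H$.

Average these Fourier coefficients over $h\in H$, with phases that make them positive. Expand the factor $F(x+h_1+\dots+h_j)$ as an average over $u',c$. Every other factor of $\Delta_hF(x)$ omits some $h_l$. Apply the box inequality for fixed $x,u',c$, and then Jensen's inequality. This shows that
$$\mathbb E_{h^0,h^1}\,1[\text{all }h^\omega\in H]\;\Big|\mathbb E_{x,u',c}\,\chi(\Theta x)\prod_\omega\mathcal C^{|\omega|}F_{u',c}\Big(x+\sum_lh_l^{\omega_l}\Big)\Big|$$
is large, where $\Theta=\sum_\omega(-1)^{|\omega|}\theta(h^\omega)$.

Up to a constant phase, the inner average is an instance of $T$ with characters in all positions $i\ge d$. By induction it is negligible unless $\Theta=0$. So, after fixing $h^1$, we have $\theta(h)=\sum_l\theta_l(h)$ on a subset of $H$ of large density, where $\theta_l$ does not depend on $h_l$. Consequently
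$$\mathbb E_h\Big|\mathbb E_x\Delta_hF(x)\chi\Big(x\sum_l\theta_l(h)\Big)\Big|^2=\mathbb E_{x,h_0,h}\,\Delta_h\Delta_{h_0}F(x)\prod_l\chi(-\theta_l(h)h_0)$$
is large. By the box inequality in $h$, it is at most $\|F\|_{U^{j+1}}^2$. This proves the claim.

Twelve applications of the claim show that $\|F\|_{U^2}$ is large, so $F$ has a large Fourier coefficient. That coefficient is an instance of $T$ with characters in all positions $i\ge d$ and with a factor of mean zero. By induction it is negligible, a contradiction for small $\kappa$. ∎

**Lemma B.2** (Affinity on a line). *Let $\phi_0,\dots,\phi_7:\mathbb F_q^6\to\mathbb F_q^D$, let $A\subseteq\mathbb F_q^6$, and let $t_0,\dots,t_7$ be distinct. For $1\le b\le6$, let $\mu_b,\nu_b$ be independent uniform polynomials of degree at most one, and put $\sigma(t)=(\nu_b(t)/\mu_b(t))_b$. Suppose that, with noticeable probability $\epsilon$, all $\mu_b(t_i)\ne0$, $\sigma(t_0)\in A$, and*
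$$\sum_{i=0}^7\Big(\prod_b\mu_b(t_i)\Big)\phi_i(\sigma(t_i))=0.$$
*Then, for each $b$, some line parallel to axis $b$ contains at least $\eta q$ points of $A$ on which $\phi_0$ agrees with one affine function, where $\eta=\Omega(\epsilon^{128})$.*

*Proof.* The affine function $z_b(t)=(\mu_b(t),\nu_b(t))$ is determined by its values at $t_0$ and $t_b$. Condition on $\mu_b(t_0)\ne0$ for all $b$, and write
$$z_b(t_0)=c_b(1,\sigma_b),\qquad z_b(t_b)=e_b .$$
The variables $c_b\in\mathbb F_q^*$, $\sigma_b\in\mathbb F_q$ and $e_b\in\mathbb F_q^2$ are independent and uniform. Also, $z_b(t_7)$ is a fixed nonzero multiple of $c_b(1,\sigma_b)+e_b'$, where $e_b'$ is a fixed nonzero multiple of $e_b$.

Keep all $\sigma_b,e_b$, and take two independent copies $c_b^0,c_b^1$ of each $c_b$. By six applications of Cauchy–Schwarz, the event in the hypothesis holds at all $64$ corners with probability at least $\epsilon^{64}$.

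Take the alternating sum of the $64$ equations. For $1\le i\le6$, the $i$-th term does not depend on $c_i$, so it cancels. The term $i=0$ becomes $\prod_b(c_b^1-c_b^0)\,\phi_0(\sigma_1,\dots,\sigma_6)$.

Discard the negligible event that $c_b^0=c_b^1$ for some $b$, and fix suitable values for all variables outside the chosen block $b$. Let $\phi$ and $A'$ be the restrictions of $\phi_0$ and $A$ to the resulting line. Put
$$w=c_b^0(1,\sigma_b)+e_b',\qquad w'=c_b^1(1,\sigma_b)+e_b'.$$
This pair is uniform among pairs with different first coordinates. The term $i=7$ is the difference of one fixed function at $w'$ and at $w$. So there is a function $\psi$ on $\mathbb F_q^2$ such that, for a fraction $\epsilon_1\ge\epsilon^{64}/4$ of all pairs $(w,w')$,
$$w'-w=c(1,\sigma),\qquad c\ne0,\qquad\sigma\in A',\qquad c\,\phi(\sigma)=\psi(w')-\psi(w).$$

The bipartite graph of these pairs has at least $\epsilon_1^4q^8$ ordered four-cycles, possibly degenerate. The values of $\psi$ cancel around each cycle, and each quadruple of differences comes from at most $q^2$ cycles. Absorbing signs, we obtain at least $\epsilon_1^4q^6$ solutions of
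$$\sum_{j=1}^4c_j\,\big(1,\sigma_j,\phi(\sigma_j)\big)=0,\qquad c_j\in\mathbb F_q,\ \sigma_j\in A'.$$

Classify the quadruples $(\sigma_j)$ by the rank of these four vectors. Rank at least three accounts for at most $q^5$ solutions, and rank one for at most $q^4$. Each quadruple of rank two accounts for $q^2$. So at least $\epsilon_1^4q^4-3q^3$ quadruples have rank two and $\sigma_1\ne\sigma_2$.

Some pair $\sigma_1\ne\sigma_2$ therefore has at least $\epsilon_1^4q^2/2$ completions $(\sigma_3,\sigma_4)$. The affine function interpolating $\phi$ at $\sigma_1$ and $\sigma_2$ agrees with $\phi$ on at least $\epsilon_1^2q/2$ points of $A'$. ∎

**Lemma B.3** (Gluing). *Let $A\subseteq\mathbb F_q^L$ have density at least $\delta$, and put $\zeta=\delta/(2L)$. Assume that $\zeta^{2L+1}/8\ge q^{-1/2}$ and $Lq^{-1/2}\log_2q\le1$. Suppose that $\phi:A\to\mathbb F_q^D$ is affine on the intersection of $A$ with every axis-parallel line. Then some polynomial map of degree at most one in each variable agrees with $\phi$ on at least $\zeta^Lq^L/2$ points of $A$.*

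*Proof.* Repeatedly delete the points of any axis-parallel line that contains fewer than $\zeta q$ remaining points. At most $L\zeta q^L=\delta q^L/2$ points are deleted. So we may assume that $A$ is nonempty and *thick*, meaning that every axis-parallel line meeting $A$ contains at least $\zeta q$ of its points. Nonempty coordinate slices of a thick set are thick.

We prove by induction on $j\le L$ that a nonempty thick set in dimension $j$ admits agreement of density $\zeta^j/2$. The case $j=1$ is immediate.

For $j>1$, at least $\zeta q$ values $\sigma$ of the last coordinate give nonempty slices. Each such slice has a multi-affine map $F_\sigma$ with agreement set $Z_\sigma\subseteq\mathbb F_q^{j-1}$ of density at least $\zeta^{j-1}/2$. By Cauchy–Schwarz, there are $\sigma\ne\sigma'$ for which $Z_\sigma\cap Z_{\sigma'}$ has density at least $\zeta^{2j}/4-1/q\ge\zeta^{2j}/8$.

Let $F$ interpolate affinely between $F_\sigma$ and $F_{\sigma'}$ in the last coordinate, and let $Z=\{X\in A:F(X)=\phi(X)\}$. If an axis-parallel line contains two points of $Z$, then all its points in $A$ belong to $Z$. In particular, $Z$ has density at least $\zeta^{2j+1}/8\ge q^{-1/2}$.

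Let $Y$ be uniform on $Z$. In each direction, the probability that $Y$ is the only point of $Z$ on its line is at most $q^{j-1}/|Z|\le q^{-1/2}$. Otherwise that line contains at least $\zeta q$ points of $Z$. By the chain rule for entropy,
$$\log_2|Z|=H(Y)\ge\sum_{i=1}^jH(Y_i\mid Y_{-i})\ge j(1-q^{-1/2})\log_2(\zeta q)\ge j\log_2(\zeta q)-1 .$$
This completes the induction. ∎
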